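# Robust Regression without Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression when an adversary who has seen the data overwrites a constant fraction of the responses. Known efficient algorithms for this problem need control over the tails of the features. We show that independence of the features is enough: their distributions may be unknown, different from one another, and without moments of any order. For such designs and *any* response vector, we give a polynomial time approximation scheme for the trimmed least squares problem. It yields exact recovery up to the information-theoretic breakdown point of every product distribution, which is $1/2$ when the features have no atoms. We also give a simple coordinate-wise method that tolerates a universal constant fraction of corruptions with $O(p\log p)$ samples and nearly linear time per iteration.

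> *"The concept of mutual independence of two or more experiments holds, in a certain sense, a central position in the theory of probability."*
> A. N. Kolmogorov, *Foundations of the Theory of Probability.* 1933.

## 1 Introduction

Robust Least Squares Regression (RLSR), also known as least trimmed squares [23], seeks the model that best explains $h$ out of $n$ responses:
$$\min_w T_h(w),\qquad T_h(w)=\min_{|S|=h}\sum_{i\in S}(y_i-\langle x_i,w\rangle)^2. \tag{1}$$
Its main use is to recover $w^*$ from
$$y=X^\top w^*+b,\qquad \|b\|_0\le\alpha n, \tag{2}$$
where $b$ is chosen after seeing $X$ and $w^*$. Given enough points in general position, (1) does this for every $\alpha<1/2$, whatever the tails of the features. An efficient algorithm must assume something more. For arbitrary systems of linear equations, it is NP-hard to satisfy even a small constant fraction when nearly all can be satisfied [15].

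Bhatia, Jain and Kar [6] showed that hard thresholding recovers $w^*$ when no small set of points carries much of the energy in any direction. For Gaussian designs they allow $\alpha<1/65$. On the same designs $L_1$ regression reaches $\alpha\approx0.239$ [11, 17], and list-decodable regression reaches every $\alpha<1/2$ [16, 22]. The certificates behind the latter extend to anti-concentrated bounded product distributions in quasi-polynomial time [4]. Other methods handle small $\alpha$ under fourth moment conditions [5, 18, 21]. The distribution-free results of [9, 10] require the corrupted locations to be random.

The tail conditions are not an artifact of the proofs. For i.i.d. Cauchy features, the condition of [6] fails at every fixed $\alpha>0$. So does $L_1$ regression, however the points are filtered or reweighted on the basis of $X$ (Proposition 7). To our knowledge, no efficient algorithm was known to tolerate a constant fraction of adaptive corruptions on such designs.

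**Our Contributions**: We remove all assumptions on the individual features and keep only their independence.

a) For any responses, we match the optimum of (1) in polynomial time, up to an arbitrarily small additive error, after discarding an arbitrarily small extra fraction of the points (Theorem 3). The design need only satisfy a deterministic condition.

b) For every product distribution, we recover $w^*$ exactly whenever $\alpha<(1-\pi_*)/2$, where $\pi_*$ is the largest atom of any feature. No estimator can exceed this threshold (Theorem 5).

c) A much simpler method handles a universal constant $\alpha$ with $O(p\log p)$ samples (Theorem 6).

All guarantees hold simultaneously for all $w^*$ and $b$. The polynomials in a) and b) have very large degree, depending on the accuracy. Unlike [6], we do not cover correlated features.

We borrow several ideas. Annealing a bounded loss is graduated non-convexity [8]. Exhaustive sampling followed by a greedy pass comes from dense constraint satisfaction [2, 19]. Our use of the Hahn–Banach theorem follows transference arguments in additive combinatorics [14]. Optimizing over product functions near a known one resembles the closest product state problem [3]. Independence has also replaced tail assumptions in improper classification [7] and in symmetric location estimation [20].

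**Paper Organization**: Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 states its guarantees and Section 5 presents the faster method. Full proofs are in the appendices.

## 2 Problem Formulation

Models have an intercept, so $x_i=(1,x_{i1},\dots,x_{ip})$, $X=[x_1,\dots,x_n]$ and $w=(w_0,\dots,w_p)$. The points that $w$ fits at scale $s$ are
$$A(w,s)=\{i:|y_i-\langle x_i,w\rangle|\le s\}.$$
Running times count arithmetic operations, comparisons and evaluations of the sine.

Let $P_n$ be the empirical law of the feature vectors and $\mu_j$ that of the $j$-th feature. Put $\mu=\mu_1\otimes\dots\otimes\mu_p$. We shift the features so that $0$ is a median of each $\mu_j$, which affects only the intercept.

**Definition 1 (AI Property).** The matrix $X$ satisfies the *Approximate Independence Property* with tolerance $\eta$, written AI($\eta$), if $|P_n(E)-\mu(E)|\le\eta$ whenever $E\subset\mathbb R^p$ is a halfspace or a product of intervals.

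Without moments, no fixed norm describes the size of $\langle x,v\rangle$. We use instead
$$N_j(t)=\mathbb E_{x\sim\mu_j}\min(1,t^2x^2),\qquad N(v)=\sum_{j=1}^pN_j(v_j).$$
This ignores the intercept and satisfies $N(Lv)\le L^2N(v)$ for $L\ge1$.

**Lemma 2.** Let $X$ satisfy AI($\eta$), and let $L\ge1$ and $\gamma\ge4\eta$. If $|\langle x_i,v\rangle|\le L$ for at least $\gamma n$ points, then $N(v)\le CL^2/\gamma^2$ for a universal $C$.

*Proof.* Esseen's inequality [13] states that for independent $\xi_j$ with independent copies $\xi_j'$,
$$\sup_a\mathbb P\Big[\Big|\sum_j\xi_j-a\Big|\le1\Big]\le C\Big(\sum_j\mathbb E\min(1,(\xi_j-\xi'_j)^2)\Big)^{-1/2}.$$
Take $\xi_j=v_jx_j/L$ under $\mu$. The left side is at least $\gamma-2\eta\ge\gamma/2$. Since $0$ is a median, $\mathbb P[|\xi_j|>u]\le2\mathbb P[|\xi_j-\xi_j'|>u]$, so the sum on the right is at least $N(v/L)/2$. ∎

*Remark 1.* A bound $N(v)\le K$ says that $\langle x,v\rangle$ typically consists of a few terms of arbitrary size and many small terms of bounded total variance. Our algorithm has to handle both kinds together.

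## 3 CASCADE: Coordinate-wise Annealed Scale Descent

CASCADE repeatedly halves a scale $s$. It keeps a short list of models such that every model fitting many points at scale $s$ is close to a member of the list, as measured by $N(\cdot/s)$. A subroutine SWEEP searches the neighborhood of each member.

SWEEP compares models through smoothed histograms of their residuals. Let $\nu$ be the probability measure $(1-|\omega|)\,d\omega$ on $[-1,1]$, and let
$$\kappa(z)=\int e^{\mathrm i\omega z}\,d\nu(\omega)=\Big(\frac{\sin(z/2)}{z/2}\Big)^2.$$
This kernel is $1$-Lipschitz and has total variation at most $3$. It satisfies $\kappa\ge0.9$ on $[-1,1]$, $\kappa(z)\le4/z^2$, and $\sum_{a\in\mathbb Z}\kappa(z-2\pi a)=1$.

Given $r\in\mathbb R^n$, $I\subset[n]$ and an integer $B\ge0$, define $F=(F^a)_{|a|\le B}$ by
$$F^a(v)=\frac1n\sum_{i\in I}\kappa(\langle x_i,v\rangle-r_i-2\pi a).$$
Its Euclidean norm satisfies $|F|\le1$. Let $m_j(t)=\mathbb E_{\mu_j}[tx\,\mathbf 1_{|tx|\le1}]$. For a scalar $c$ and $t\in\mathbb R^p$, put
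$$G(t)=F\Big(c-\sum_jm_j(t_j),\,t_1,\dots,t_p\Big).$$

SWEEP fixes one coordinate at a time and uses a small weighted sample to stand in for the later coordinates. A *sketch* consists of $c$, a set $U\subset[p]$, and values $\xi_l$ and weights $z_l\in\{p/1,p/2,\dots,p/p\}$ for $l\in U$. With $U_j=U\cap(j,p]$, its *look-ahead* is
$$G_j(t_1,\dots,t_j)=\sum_{R\subset U_j}\ \prod_{l\in R}z_l\prod_{l\in U_j\setminus R}(1-z_l)\cdot G(t_1,\dots,t_j,\xi_R). \tag{3}$$
Here $\xi_R$ equals $\xi_l$ for $l\in R$ and $0$ for all other $l>j$.

> **Algorithm 1: SWEEP** (residuals $r$, set $I$, radius $K$, width $B$, accuracy $\delta$)
>
> 1. Set $\delta_1=\delta/9$ and $\tau=\delta_1^2/(K+2)$. Compute the candidate sets $\mathcal C_0,\dots,\mathcal C_p\subset\mathbb R$ of Lemma 8.
> 2. For each sketch with $|U|\le u_0(K,B,\delta)$, $\xi_l\in\mathcal C_l$ and $c\in\mathcal C_0+(\delta_1\mathbb Z\cap[-p,p])$:
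>    - For $j=1,\dots,p$, set $t_j\leftarrow\arg\min_{t\in\mathcal C_j}|G_j(t_1,\dots,t_{j-1},t)-G_0|^2+\tau N_j(t)$.
>    - Output $(c-\sum_jm_j(t_j),t_1,\dots,t_p)$.

To run SWEEP *around $w$ at unit $s$* means to take $r=(y-X^\top w)/s$ and to convert each output $v'$ into $w+sv'$. The parameters of the two calls below depend only on $\delta$ and are given in Appendix B.

> **Algorithm 2: CASCADE** (data $X,y$, size $h$, slack $\delta$, tolerance $\epsilon$)
>
> 1. Set $W\leftarrow\{0\}$ and $s\leftarrow\|y\|_2$. If $s=0$, return $0$.
> 2. *Refine.* Run SWEEP around each $w\in W$ at unit $s/M_0$ with $I=[n]$. Store all outputs.
> 3. If $s\le\epsilon$ or $W=\emptyset$, return the stored model with the least $T_{h-2\lceil\delta n\rceil}$.
> 4. Set $s\leftarrow s/2$, $I\leftarrow[n]$ and $W'\leftarrow\emptyset$.
> 5. *Cover.* Run SWEEP around each $w\in W$ at unit $s$ with the set $I$. Choose the output $w'$ maximizing $|I\cap A(w',8s/\sqrt\delta)|$. If this set has at least $\delta n/4$ points, delete them from $I$, add $w'$ to $W'$, and repeat this step.
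> 6. Set $W\leftarrow W'$ and go to step 2.

## 4 Convergence Guarantees

We begin with a fixed design result that assumes nothing about the responses.

**Theorem 3.** For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds. Let $X$ satisfy AI($\eta$) with $\eta\le(2p)^{-C}$. For any $y\in\mathbb R^n$, $\epsilon>0$ and $2\lceil\delta n\rceil<h\le n$, CASCADE takes time $(2np)^C\log(2+\|y\|_2/\epsilon)$ and returns $\hat w$ with
$$T_{h-2\lceil\delta n\rceil}(\hat w)\le\min_wT_h(w)+n\epsilon^2.$$

Two models that fit many common points are close, by Lemma 2. This reduces Theorem 3 to the following local statement.

**Theorem 4.** For every $K\ge1$, $B\ge0$ and $\delta\in(0,1)$ there is a constant $C$ such that the following holds. If $X$ satisfies AI($\eta$) with $\eta\le(2p)^{-C}$, then SWEEP takes time $(2np)^C$. For every $v$ with $N(v)\le K$, one of its outputs $v'$ satisfies $F^a(v')\ge F^a(v)-\delta$ for all $|a|\le B$.

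*Proof (Sketch).* We first move $v$ into a product of polynomial size candidate sets. Next, the AI property lets us write $F(v)$ as the inner product of $\prod_je^{\mathrm i\omega v_jx_j}$ with a function of bounded norm on a product space. This holds whatever the responses are. Sampling coordinates with probabilities proportional to $N_j(v_j)$ then gives a sketch of constant size whose look-ahead has small variance. Finally, orthogonality shows that the errors of all $p$ greedy steps have a small sum. ∎

Random designs with independent features satisfy the AI property. This gives the optimal breakdown point for each of them.

**Theorem 5.** For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds. Draw $n\ge(2p)^C$ points independently from any product distribution $\mathcal D$ on $\mathbb R^p$. Let $\pi_*=\max_{j,a}\mathbb P_{\mathcal D}[x_j=a]$ and $0\le\alpha\le(1-\pi_*)/2-\delta$. With probability at least $1-e^{-\sqrt n}$, the following are true.

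1. The number $\lambda=\min_{|S|\ge(\pi_*+\delta)n}\lambda_{\min}(X_SX_S^\top)$ is positive.
2. For all $y=X^\top w^*+b+e$ with $\|b\|_0\le\alpha n$, CASCADE with $h=n-\lfloor\alpha n\rfloor$ and slack $\delta/4$ returns $\hat w$ with
$$\|\hat w-w^*\|_2\le(2\|e\|_2+\epsilon\sqrt n)/\sqrt\lambda.$$
3. Suppose $e=0$ and $2\epsilon\sqrt{n/\lambda}\,\max_i\|x_i\|_2<\min_{b_i\ne0}|b_i|$. Then least squares on the $h$ points best fit by $\hat w$ returns $w^*$ exactly.

Conversely, for fixed $\mathcal D$ and $\alpha>(1-\pi_*)/2$, with probability tending to one as $n\to\infty$, no estimator recovers $w^*$ for all instances of (2).

*Remark 2.* The constant $\lambda$ is the subset strong convexity constant of [6]. The subset strong smoothness constant of [6] plays no role here. In exact recovery, $\lambda$ and the magnitudes of the data enter the running time only through a logarithm.

*Remark 3.* CASCADE also performs list decoding. Suppose the features have no atoms, so that the points are almost surely in general position, and let $\delta^2n/8>p$. The list $W$ has at most $4/\delta$ members. By (9) below, every model that fits $\delta n$ points exactly is within $O(s)$ of one of them, with a constant depending on $X$ and $\delta$.

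## 5 Robust Regression with Nearly Linear Sample Size

When $\alpha$ is a small constant, no look-ahead is needed. Subtract the points and responses in disjoint pairs, which removes the intercept and makes the features symmetric. Define
$$\rho(z)=\begin{cases}z^2&|z|\le1,\\ 2-(2-|z|)^2&1\le|z|\le2,\\ 2&|z|\ge2.\end{cases}$$
On the paired data, CASCADE-CD starts from $w^0=0$ and uses the scales $s_k=C2^{-k}\|y\|_\infty$. (If $y=0$, it returns $0$.) It updates all coordinates in parallel:
$$w^{k+1}_j=w_j^k+\arg\min_t\sum_i\rho\Big(\frac{y_i-\langle x_i,w^k\rangle-tx_{ij}}{s_k}\Big).$$
Each objective is piecewise quadratic in $t$. By sorting the breakpoints, an iteration takes time $O(np\log n)$.

**Theorem 6.** There are universal constants $\alpha_0,c,C>0$ such that the following holds. Draw $n\ge Cp\log(2p)$ points independently from any product distribution. Let $\sigma_j\ge0$ be any numbers with $\mathbb P[|x_j-x_j'|\ge\sigma_j]\ge1/2$, where $x'$ is an independent copy of $x$. With probability at least $1-e^{-cn}$, for all instances of (2) with $\alpha\le\alpha_0$ and all $k$,
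$$\sum_{j=1}^p\sigma_j^2(w_j^k-w_j^*)^2\le s_k^2.$$

Weighted $L_1$ regression has no such guarantee.

**Proposition 7.** Fix $\alpha>0$ and a law with $\mathbb E|x|=\infty$, and draw all features i.i.d. from it. For some $c>0$, with probability at least $1-ne^{-cp}-pe^{-cn}$, the following holds. For any weights $c_i\ge0$, not all zero, there is an instance of (2) in which $w^*$ does not minimize $\sum_ic_i|y_i-\langle x_i,w\rangle|$.

## A Proof of Theorem 4

### A.1 Candidate sets

A coordinate of $v$ may multiply feature values of wildly different sizes, so a fixed grid will not do. We read the candidates off the data.

**Lemma 8.** For every $K,L\ge1$ and $\delta\in(0,1)$ there is a constant $C$ such that the following holds under AI($(2p)^{-C}$). Given $r$, one can compute sets $\mathcal C_0,\dots,\mathcal C_p\subset\mathbb R$ in time $(2np)^C$ with this property. For every $v$ with $N(v)\le K$, there is $\hat v\in\prod_j\mathcal C_j$ such that $N(\hat v)\le K+1$ and $|\langle x_i,\hat v-v\rangle|\le\delta$ for all but $4\delta n$ points of $A=\{i:|\langle x_i,v\rangle-r_i|\le L\}$.

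*Proof.* **Construction.** Put $g=\lceil K/\delta\rceil$, $\Delta=\delta/(4p)$ and $\Gamma=\Delta\mathbb Z\cap[-L-p-2,L+p+2]$. Consider each $V\subset\{0,\dots,p\}$ with $0\in V$ and $|V|\le g^3+1$.

Define families $\mathcal L_j$ of affine functions of $\xi\in\mathbb R^V$. For $j\in V$, let $\mathcal L_j=\{\xi_j\}$. For $j\notin V$, let $\mathcal L_j$ consist of $0$ and the functions
$$\frac{c}{x_{ij}},\qquad\frac{r_i+c-\langle x_{iV},\xi\rangle}{x_{ij}}\qquad(c\in\Gamma,\ x_{ij}\ne0).$$
A *test* is a function of one of the forms
$$x_{ij}\ell_j(\xi)\qquad\text{or}\qquad\sum_{j\in S}x_{ij}\ell_j(\xi)-r_i,$$
where $\ell_j\in\mathcal L_j$ and $|S|\le g+1$.

The equations "test $=c$" with $c\in\Gamma$ define polynomially many hyperplanes in bounded dimension. Compute one point $\xi$ in each face of their arrangement, which takes polynomial time [12]. Add all the resulting values $\ell(\xi)$, $\ell\in\mathcal L_j$, to $\mathcal C_j$.

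**Discarding points.** Fix $v$. Let $S_i=\{j\ge1:|v_jx_{ij}|>1\}$, and let $\pi_j$ be the fraction of points with $j\in S_i$. Then $\sum_j\pi_j\le K$. Discard from $A$ the at most $\delta n$ points with $|S_i|>g$. Let $A_j$ be the set of remaining points with $j\in S_i$, and put $\vartheta_j=\delta(\pi_j/K+1/p)$.

If $|A_j|\le\vartheta_jn$, discard $A_j$. Otherwise call $j$ *rich*, and let $B_j$ consist of the $\lfloor\vartheta_jn\rfloor+1$ points of $A_j$ with the largest $|x_{ij}|$. Discard all of $B_j$ except a point with the smallest $|x_{ij}|$. These steps remove at most $\sum_j\vartheta_jn\le2\delta n$ points. Every surviving $i\in A_j$ has $|x_{ij}|\le|x_{i'j}|$ for all $i'\in B_j$.

**Choosing $V$.** Let $\mathbf S\subset[p]$ contain each $l$ independently with probability $\pi_l$. For rich $j$, put $\mathcal F_j=\{S_i\setminus\{j\}:i\in B_j\}$. This family has at most $(p+1)^g$ members. For each member $S$, the condition $S_i=S\cup\{j\}$ describes a union of at most $2^g$ products of intervals. The AI property therefore gives
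$$\vartheta_j\le|B_j|/n\le\pi_j\,\mathbb P[\mathbf S\setminus\{j\}\in\mathcal F_j]+(2p+2)^g\eta.$$
For large $C$ the last term is at most $\delta/p$, so $\mathbb P[\mathbf S\setminus\{j\}\in\mathcal F_j]\ge\delta/K$.

Draw $g^2$ independent copies of $\mathbf S$. Let $V$ be the union of $\{0\}$ and the copies of size at most $g$. Call a rich $j$ *anchored* if some $i'\in B_j$ has $S_{i'}\subset V\cup\{j\}$. This fails with probability at most $(1-\delta/K)^{g^2}\le\delta/K$. Hence we can fix $V$ so that the rich unanchored $j$ have $\sum\pi_j\le\delta$. Discard their sets $A_j$ too. In total we have discarded at most $4\delta n$ points.

**Choosing $\hat v$.** Let $\ell_j\in\mathcal L_j$ minimize $|\ell_j(v_V)-v_j|$. We claim that
$$|x_{ij}|\,|\ell_j(v_V)-v_j|\le\Delta\qquad\text{if } j\notin S_i\text{ or if }i\text{ survives}. \tag{4}$$
For $j\in V$ the left side is zero. For $j\notin V\cup S_i$, compare with $c/x_{ij}$, where $c\in\Gamma$ is nearest to $v_jx_{ij}$. In the remaining case, $j$ is anchored by some $i'\in B_j\subset A$, so
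$$|v_jx_{i'j}+\langle x_{i'V},v_V\rangle-r_{i'}|\le L+p.$$
Rounding the expression inside the absolute value to $\Gamma$ gives a member of $\mathcal L_j$ with error at most $\Delta/|x_{i'j}|\le\Delta/|x_{ij}|$. This proves (4).

Let $\xi$ be the computed point in the face containing $v_V$, and put $\hat v_j=\ell_j(\xi)$. A test of magnitude at most $L+p+1$ at $v_V$ changes by at most $\Delta$ when we move to $\xi$.

Tests of the first form and (4) give $|x_{ij}(\hat v_j-v_j)|\le2\Delta$ for all $i$ and all $j\in[p]\setminus S_i$. Hence $N(\hat v)\le N(v)+4p\Delta\le K+1$. For a surviving $i$, the test of the second form with $S=S_i\cup\{0\}$ gives
$$\Big|\sum_{j\in S}x_{ij}(\hat v_j-v_j)\Big|\le(|S_i|+1)\Delta.$$
Thus $|\langle x_i,\hat v-v\rangle|\le(2p+1)\Delta\le\delta$. ∎

SWEEP uses this lemma with accuracy $\delta_1$ and $L=2\pi B+2/\sqrt{\delta_1}$. Fix $v$ and its $\hat v$, and write $K_1=K+1$. Points outside $A$ contribute at most $\delta_1$ to each $F^a(v)$, so $F^a(\hat v)\ge F^a(v)-6\delta_1$.

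Since $|m_j|\le1$, some enumerated $c$ is within $\delta_1$ of $\hat v_0+\sum_jm_j(\hat v_j)$. Fix this $c$. Then
$$G^a(\hat v_1,\dots,\hat v_p)\ge F^a(v)-7\delta_1\qquad(|a|\le B). \tag{5}$$

### A.2 Passing to a product space

Let $\mathcal H=L^2(\mu\otimes\nu)$ over $\mathbb C$, and let $\Phi_u(x,\omega)=e^{\mathrm i\omega\langle x,u\rangle}$.

**Lemma 9.** For each $a$ there is $f^a\in\mathcal H$ with $\|f^a\|\le1$ such that $|F^a(u)-\langle\Phi_u,f^a\rangle|\le\sqrt{3\eta}$ for all $u\in\mathbb R^{p+1}$.

*Proof.* Under either $P_n\otimes\nu$ or $\mu\otimes\nu$, the inner product of $\Phi_u$ and $\Phi_{u'}$ is the mean of $\kappa(\langle x,u-u'\rangle)$. Integration by parts and the AI property show that the two means differ by at most $3\eta$.

Now $F^a(u)$ is the empirical inner product of $\Phi_u$ with a function of $(i,\omega)$ bounded by $1$. So for every finitely supported family of scalars $\beta$,
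$$\Big|\sum_u\beta_uF^a(u)\Big|\le\Big\|\sum_u\beta_u\Phi_u\Big\|_{L^2(P_n\otimes\nu)}\le\Big\|\sum_u\beta_u\Phi_u\Big\|_{\mathcal H}+\sqrt{3\eta}\,\|\beta\|_1.$$
View $\sum_u\beta_uF^a(u)$ as a linear functional of the pair $(\sum_u\beta_u\Phi_u,\beta)\in\mathcal H\oplus\ell_1$. Extend it by the Hahn–Banach theorem, preserving this bound. Its first component is represented by a vector $f^a$ of norm at most $1$, and its second has norm at most $\sqrt{3\eta}$. ∎

The algorithm never computes $f^a$. Write $\mathbb E_j$ for integration over $x_j$, and $\mathbb E_{>s}$ for integration over $x_{s+1},\dots,x_p$. Put $\psi_j(t)=\exp(\mathrm i\omega(tx_j-m_j(t)))$. For every $|\omega|\le1$,
$$|\mathbb E_j\psi_j(t)-1|\le3N_j(t),\qquad\mathbb E_j|\psi_j(t)-1|^2\le6N_j(t). \tag{6}$$
To see this, let $Y=tx_j$ and $P=\mathbb P[|Y|>1]$, and expand $\psi_j-1$ to first order on $\{|Y|\le1\}$. The linear term contributes $\mathrm i\omega m_jP$. The remainder contributes at most $\frac12\mathbb E[(Y-m_j)^2;|Y|\le1]\le\frac12\mathbb E[Y^2;|Y|\le1]$. The event $\{|Y|>1\}$ contributes at most $2P$. The second bound follows from $|\psi-1|^2=2\operatorname{Re}(1-\psi)$.

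For $t\in\mathbb R^p$, define
$$\theta_j=\psi_j(t_j)\overline{\psi_j(\hat v_j)},\qquad\Theta_j=\theta_1\cdots\theta_j,\qquad n_j=N_j(t_j)+N_j(\hat v_j),$$
with $\Theta_0=1$. By (6) and Cauchy–Schwarz, $|\mathbb E_j\theta_j-1|\le6n_j$ and $\mathbb E_j|\theta_j-1|^2\le12n_j$.

Let $q=2B+1$. Multiply each $f^a$ by the conjugate of $e^{\mathrm i\omega c}\prod_j\psi_j(\hat v_j)$, and collect the results in a $\mathbb C^q$-valued function $f$. Then $\|f\|^2\le q$ and
$$|G(t)-\langle\Theta_p,f\rangle|\le\sqrt{3q\eta}\qquad\text{for all }t. \tag{7}$$

### A.3 Adding up the errors

Let $R_l=\mathbb E_l+\frac12(\mathrm{Id}-\mathbb E_l)$, a self-adjoint invertible operator. Put $f_0=f$ and $f_s=(\mathrm{Id}-\mathbb E_s)R_1\cdots R_{s-1}f$ for $s\ge1$.

Expand $f$ in its orthogonal (Hoeffding) decomposition over subsets $S\subset[p]$. In $\sum_{s\ge1}\|f_s\|^2$, the component indexed by a nonempty $S$ receives weight $1+\frac14+\dots+4^{1-|S|}\le\frac43$. Hence $\sum_{s\ge0}\|f_s\|^2\le3q$.

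Let $D=(D_0,\dots,D_p)$ be bounded functions, with $D_j$ depending only on $\omega,x_{j+1},\dots,x_p$. Define
$$Z_s(D)=\max_{j\ge s}\big\|\mathbb E_{>s}[D_j\bar f_s]\big\|,\qquad Z(D)^2=\sum_{s=0}^pZ_s(D)^2.$$
These quantities do not involve $t$. The next lemma therefore applies even when $t$ is chosen as a function of $D$.

**Lemma 10.** For every $K'$ there is $C_1$ such that, whenever $\sum_{j\le J}n_j\le K'$,
$$\max_{i\le j\le J}|\langle\Theta_iD_j,f\rangle|\le C_1Z(D),\qquad\sum_{j=1}^J|\langle(\Theta_j-\Theta_{j-1})D_j,f\rangle|\le C_1Z(D).$$

*Proof.* Put $\Lambda_0=\tilde\Lambda_0=1$, and for $s\ge1$ put
$$\Lambda_s=(\theta_s-\mathbb E_s\theta_s)\Theta_{s-1},\qquad\tilde\Lambda_s=(\theta_s-\mathbb E_s\theta_s)\prod_{l<s}R_l^{-1}\theta_l.$$
For each $\omega$ we have $\mathbb E_l|R_l^{-1}\theta_l|^2=1+3\operatorname{Var}\theta_l\le1+36n_l$. Hence $\|\tilde\Lambda_s\|^2\le12n_se^{36K'}$ for $1\le s\le J$.

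Let $\varphi$ be any function of $\omega$ with $|\varphi|\le1$, and let $s\le j$. Since $D_j$ does not depend on $x_1,\dots,x_s$, self-adjointness gives
$$|\langle\varphi\Lambda_sD_j,f\rangle|=|\langle\varphi\tilde\Lambda_sD_j,f_s\rangle|\le\|\tilde\Lambda_s\|\,Z_s(D).$$
By Cauchy–Schwarz, the sum of the right side over $s\le J$ is at most $Q=e^{18K'}\sqrt{1+12K'}\,Z(D)$.

We have $\Theta_i=\sum_{s\le i}\Lambda_s\prod_{s<l\le i}\mathbb E_l\theta_l$, and the products have modulus at most $1$. So $|\langle\varphi\Theta_iD_j,f\rangle|\le Q$ for $i\le j\le J$. Finally,
$$\Theta_j-\Theta_{j-1}=\Lambda_j+(\mathbb E_j\theta_j-1)\Theta_{j-1},$$
so the sum in the lemma is at most $Q+6K'Q$. ∎

We now draw a sketch at random. Fix $M\ge12$ and write $N_l=N_l(\hat v_l)$. Let
$$\chi_l=\min\big(1,\lceil\max(1,pMN_l)\rceil/p\big).$$
Independently for each $l$, set $z_l=1/\chi_l$ with probability $\chi_l$, and $z_l=0$ otherwise. Take $U=\{l:z_l\ne0\}$ and $\xi_l=\hat v_l$. Then $\mathbb Ez_l=1$, $MN_l\operatorname{Var}z_l\le1$ and $\mathbb E|U|\le MK_1+1$. Define
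$$h_l=1-\overline{\psi_l(\hat v_l)},\qquad D_j=\prod_{l>j}\big(1+(z_l-1)h_l\big)-1.$$

**Lemma 11.** For this sequence, $\mathbb E\,Z(D)^2\le144\,q\,e^{2K_1}/M$.

*Proof.* Fix $s$. As $j$ decreases from $p$ to $s$, the vectors $\mathbb E_{>s}[D_j\bar f_s]$ form a Hilbert space valued martingale. Write $h_S=\prod_{l\in S}h_l$. Doob's inequality and the orthogonality of the products $\prod_{l\in S}(z_l-1)$ give
$$\mathbb E\,Z_s(D)^2\le4\sum_{\emptyset\ne S\subset(s,p]}\ \prod_{l\in S}\operatorname{Var}z_l\cdot\big\|\mathbb E_{>s}[h_S\bar f_s]\big\|^2.$$

Fix $\omega$. Let $u$ be a Hilbert space valued function of $x_l$, with mean $u'$ and centered part $u''$. By (6), $\|\mathbb E_l[h_lu]\|^2\le18N_l^2\|u'\|^2+12N_l\|u''\|^2$. Therefore
$$\|\mathbb E_lu\|^2+\frac M{12}\operatorname{Var}z_l\cdot\|\mathbb E_l[h_lu]\|^2\le(1+2N_l)\|u\|^2.$$
Apply this to each coordinate $l>s$ in turn and integrate over $\omega$. We obtain
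$$\sum_{S\subset(s,p]}\Big(\frac M{12}\Big)^{|S|}\prod_{l\in S}\operatorname{Var}z_l\cdot\big\|\mathbb E_{>s}[h_S\bar f_s]\big\|^2\le e^{2K_1}\|f_s\|^2.$$
Hence $\mathbb E\,Z_s(D)^2\le48e^{2K_1}\|f_s\|^2/M$. Summing over $s$ proves the lemma. ∎

### A.4 The greedy pass

Let $C_1$ be the constant of Lemma 10 for $K'=2K_1+2$. Put $C_2=C_1\sqrt{3q}+1$ and $\zeta=\tau/(2C_2+9)$.

Choose $M$ large in terms of $K,B,\delta$, and set $u_0=3(MK_1+1)$. By Lemma 11 and Markov's inequality, some sketch has $|U|\le u_0$ and $C_1Z(D)\le\zeta/2$. SWEEP tries this sketch. Let $t$ be the resulting vector, and define
$$g_j=G(t_1,\dots,t_j,\hat v_{j+1},\dots,\hat v_p)-G_0.$$
Define the look-ahead errors $e_j,e_j'$ by
$$G_j(t_1,\dots,t_{j-1},\hat v_j)-G_0=g_{j-1}+e_j,\qquad G_j(t_1,\dots,t_j)-G_0=g_j+e_j'.$$

Substitute (7) into (3). Each coordinate $l>j$ contributes the factor $z_l+(1-z_l)\overline{\psi_l(\hat v_l)}=1+(z_l-1)h_l$. The coefficients in (3) have total magnitude at most $(2p)^{u_0}$. So, with errors at most $\eta'=2(2p)^{u_0}\sqrt{3q\eta}$,
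$$e_j\approx\langle\Theta_{j-1}D_j,f\rangle,\qquad e_j'\approx\langle\Theta_jD_j,f\rangle,$$
$$g_0\approx-\langle D_0,f\rangle,\qquad g_j-g_{j-1}\approx\langle\Theta_j-\Theta_{j-1},f\rangle.$$
Take $C$ so large that $2p\eta'\le\zeta/2$. Then $|g_0|\le\zeta$, and hence $|g_j|\le3$ for all $j$.

We prove by induction on $J$ that
$$|g_J|^2+\tau\sum_{j\le J}N_j(t_j)\le\tau(K_1+1). \tag{8}$$
This holds for $J=0$. If it holds for $J-1$, then $\sum_{j\le J}n_j\le K'$, because $N_J\le1$. Apply Lemma 10 to $D$, and also to the constant sequence $1$, for which $Z\le\sqrt{3q}$. This gives
$$\max_{j\le J}\max(|e_j|,|e_j'|)\le\zeta,\qquad\sum_{j\le J}|e_j-e_j'|\le\zeta,\qquad\sum_{j\le J}|g_j-g_{j-1}|\le C_2.$$

Since $\hat v_j\in\mathcal C_j$, the greedy choice satisfies
$$|g_j+e_j'|^2+\tau N_j(t_j)\le|g_{j-1}+e_j|^2+\tau N_j(\hat v_j).$$
Rearranging,
$$|g_j|^2-|g_{j-1}|^2+\tau N_j(t_j)\le\tau N_j(\hat v_j)-2\langle g_j-g_{j-1},e_j\rangle+\langle e_j-e_j',\,2g_j+e_j+e_j'\rangle.$$
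Summing over $j\le J$ bounds the left side of (8) by $\zeta^2+\tau K_1+2C_2\zeta+8\zeta\le\tau(K_1+1)$. This completes the induction.

At $J=p$ we get $|g_p|\le\delta_1$, so $|G(t)-G(\hat v_1,\dots,\hat v_p)|\le\delta_1+\zeta\le2\delta_1$. With (5), this gives $G^a(t)\ge F^a(v)-\delta$ for all $|a|\le B$. There are polynomially many sketches and (3) has at most $2^{u_0}$ terms, so the running time is polynomial. ∎

## B Proof of Theorem 3

**The covering step.** We show that the list $W$ at scale $s$ has the following property:
$$|A(w^*,s)|\ge\delta n\ \Longrightarrow\ \text{some }w\in W\text{ has }|\langle x_i,w^*-w\rangle|\le\frac{9s}{\sqrt\delta}\text{ on at least }\frac{\delta^2n}8\text{ points}. \tag{9}$$
By Lemma 2, such a $w$ has $N((w^*-w)/s)\le K_0$, where $K_0=O(\delta^{-5})$. Property (9) holds initially, since $|y_i|\le s$ for all $i$.

Suppose it holds at scale $2s$. Step 5 calls SWEEP with radius $4K_0$, width $0$ and accuracy $\delta/8$. It adds at most $4/\delta$ models to $W'$. Let $|A(w^*,s)|\ge\delta n$, so that $N((w^*-w)/s)\le4K_0$ for some $w\in W$.

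Suppose the final set $I$ still contains $\delta n/2$ points of $A(w^*,s)$. Then Theorem 4 provides an output with $F^0\ge0.45\delta-\delta/8$. Residuals exceeding $8s/\sqrt\delta$ contribute at most $\delta/16$ to this score. So the output fits more than $\delta n/4$ points of $I$ at that scale, and step 5 would not have stopped.

Therefore at least $\delta n/2$ points of $A(w^*,s)$ were deleted. A single $w'\in W'$ deleted at least $\delta^2n/8$ of them, which proves (9) at scale $s$.

**The refinement step.** Put $\delta'=\delta/12$, $R=40/\delta'$ and $M_0=2R/\delta'$. Step 2 calls SWEEP with radius $M_0^2K_0$, width $B=\lceil M_0+R\rceil$ and accuracy $\delta'/(4B+2)$.

For $0\le u\le M_0$, consider $\phi_u(z)=\sum_{|2\pi a|\le u+R}\kappa(z-2\pi a)$. In the identity $\sum_a\kappa(z-2\pi a)=1$, the terms with $|z-2\pi a|>R$ sum to at most $10/R$. Hence
$$\mathbf 1_{|z|\le u}-10/R\le\phi_u(z)\le\mathbf 1_{|z|\le u+2R}+10/R.$$
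The empirical mean of $\phi_u$ over the scaled residuals is a sum of at most $2B+1$ coordinates of $F$. By (9) and Theorem 4, whenever $|A(w^*,s)|\ge\delta n$, some stored $w'$ satisfies
$$|A(w',u+\delta's)|\ge|A(w^*,u)|-\delta'n\qquad\text{for all }0\le u\le s. \tag{10}$$

**The objective.** Let $w^*$ minimize $T_h$, with absolute residuals $r_1^*\le\dots\le r_n^*$. Put $d=\lceil\delta n\rceil$. Comparison with $w=0$ gives $r^*_{h-d}\le\|y\|_2$.

Consider the scales $\|y\|_2,\|y\|_2/2,\dots$, down to the first that is at most $\epsilon$. Let $s$ be the smallest of them with $s\ge r^*_{h-d}$. Then $s\le\max(2r^*_{h-d},\epsilon)$ and $|A(w^*,s)|\ge h-d\ge\delta n$. By (9), the algorithm reaches this scale.

By (10), the sorted absolute residuals of some stored $w'$ satisfy $r_i'\le r^*_{i+d}+\delta's$ for $i\le h-2d$. Hence
$$T_{h-2d}(w')\le T_{h-d}(w^*)+3\delta'ns^2\le T_{h-d}(w^*)+d\,(r^*_{h-d})^2+n\epsilon^2\le T_h(w^*)+n\epsilon^2.$$
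Each scale makes $O(\delta^{-2})$ calls to SWEEP, which gives the running time. ∎

## C Proof of Theorem 5

We use the standard uniform convergence bound [1]. For a class of $[-1,1]$-valued functions of pseudo-dimension $V$, with probability at least $1-e^{-u}$, all empirical means are within $O(\sqrt{(V+u)/n})$ of their expectations.

Halfspaces and products of intervals have VC dimension $O(p)$. So with the stated probability, $P_n$ and $\mathcal D$ differ on all such sets by at most $\eta_0=O(\sqrt{(p+\sqrt n)/n})$. In particular each $\mu_j$ is within $\eta_0$ of the corresponding marginal of $\mathcal D$ on intervals.

Sections of a convex set along a coordinate are intervals. Replacing one marginal at a time therefore shows that $\mu$ and $\mathcal D$ differ by at most $p\eta_0$ on our sets. Thus $X$ satisfies AI($(p+1)\eta_0$), and Theorem 3 applies when $C$ is large.

An affine hyperplane has $\mathcal D$-measure at most $\pi_*$, as one sees by conditioning on all features except one with a nonzero coefficient. It therefore contains fewer than $(\pi_*+\delta)n$ points. This proves the first claim.

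We have $T_h(w^*)\le\|e\|_2^2$. By Theorem 3, the residuals of $\hat w$ have norm at most $\|e\|_2+\epsilon\sqrt n$ on a set of $h-2\lceil\delta n/4\rceil$ points. The uncorrupted points in this set form a set $S$ with $|S|\ge(\pi_*+\delta)n$. Then $\|X_S^\top(\hat w-w^*)\|_2\le2\|e\|_2+\epsilon\sqrt n$, which proves the second claim.

Under the condition of the third claim, every clean residual of $\hat w$ is smaller in magnitude than every corrupted one. So the $h$ best fit points are clean, and they determine $w^*$ because $\lambda>0$.

For the converse, let $\mathbb P[x_j=a]=\pi_*$. With probability tending to one, at most $2\lfloor\alpha n\rfloor$ points have $x_{ij}\ne a$. Give half of them the response $x_{ij}-a$, and give every other point the response $0$. These data satisfy (2) both for the zero model and for the model $x_j-a$. ∎

## D Proof of Theorem 6

In this appendix $x$, $y$ and $n$ refer to the paired data. The features are independent and symmetric, and at most a fraction $3\alpha$ of the responses is corrupted. We define $N$ using the true law of the paired features.

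We prove that $N((w^*-w^k)/s_k)\le1/80$ for all $k$. This suffices, because $N_j(u)\ge\frac12\min(1,\sigma_j^2u^2)$.

Let $[z]$ denote $z$ clipped to $[-1,1]$. Define
$$H_{v,t}(r,x)=\sum_j\big(\rho(r-t_jx_j)-\rho(r-v_jx_j)\big),\qquad V_t(x)=2\Big|\sum_j[t_jx_j]\Big|+4\sum_j[t_jx_j]^2.$$
Since $|\rho(r-z)-\rho(r)+\rho'(r)[z]|\le4[z]^2$, we have $|H_{v,t}(r,x)|\le V_t(x)+V_v(x)$ for every $r$.

**Clean points.** Let $N(v)\le1/80$ and $Y_j=\sum_{l\ne j}v_lx_l$. Truncation and Chebyshev's inequality give $\mathbb P[|Y_j|>1/2]\le4N(v)\le1/20$.

The quantity $\frac12(\rho(Y+z)+\rho(Y-z))-\rho(Y)$ is always at least $-2[z]^2$. For $|Y|\le1/2$ it is at least $[z]^2/4$, since it equals $z^2$ for $|z|\le1/2$ and is nondecreasing in $|z|$ afterwards. By symmetry and independence,
$$\mathbb E\,H_{v,t}(\langle x,v\rangle,x)\ge\Big(\frac{19}{80}-\frac1{10}\Big)N(v-t)\ge\frac{N(v-t)}8. \tag{11}$$

**Tails.** Let $c_0=1/20480$. For each $j$, split $[0,\infty]$ into at most $p$ intervals on each of which $u\mapsto\mathbb E|[ux_j]|$ increases by at most $1/p$. Together with signs, these intervals divide $\mathbb R^p$ into at most $(2p)^p$ cells.

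Let $t^\circ$ be the corner of a cell nearest the origin. On that cell, $|[t_jx_j]-[t_j^\circ x_j]|\le\gamma_j(x_j)$ for functions $\gamma_j$ with values in $[0,1]$ and means at most $1/p$. Hence $V_t\le\bar V:=V_{t^\circ}+10\sum_j\gamma_j$.

Suppose the cell meets $\{N\le5\}$, so that $N(t^\circ)\le5$. Since $[t_j^\circ x_j]$ has mean zero and all terms are bounded,
$$\mathbb E\exp\big(\pm2[t_j^\circ x_j]+4[t_j^\circ x_j]^2+10\gamma_j\big)\le1+O\big(N_j(t_j^\circ)+1/p\big).$$
So $\mathbb Ee^{\bar V}$ is bounded by a universal constant. We can therefore choose a universal $M$ with $\mathbb Ee^{(\bar V-M)_+}\le1+c_0/2$. By a Chernoff bound and a union bound over the cells, with probability at least $1-(2p)^pe^{-c_0n/2}$,
$$\text{the true and empirical means of }(V_t-M)_+\text{ are at most }c_0\text{ whenever }N(t)\le5. \tag{12}$$

**Uniform convergence.** Let $\bar H$ be $H$ clipped to $[-2M,2M]$. Given $m$ points, $8pm$ hyperplanes divide the space of pairs $(v,t)$ into $O(pm)^{2p}$ faces. On each face, the $m$ values $H_{v,t}(\langle x,v\rangle,x)$ are quadratic in $(v,t)$. By Warren's bound [1], they realize $O(m)^{2p}$ sign patterns against any fixed thresholds.

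Shattering thus requires $2^m\le O(pm)^{4p}$. So the functions $x\mapsto\bar H_{v,t}(\langle x,v\rangle,x)$ have pseudo-dimension $O(p\log2p)$. With probability $1-e^{-\Omega(n)}$, all their empirical means are within $c_0$ of their expectations.

**One iteration.** Rescale so that $s_k=1$. Put $v=w^*-w^k$, and let $t$ be the update. We claim that $N(v-t)\le1/320$, which gives the invariant at scale $s_k/2$.

Suppose not. Since each $N_j\le1$, we can reset some coordinates $t_j$ to $v_j$ so that $1/320<N(v-t)\le2$. Then $N(t)\le2N(v)+2N(v-t)\le5$, and the right side of (11) exceeds $8c_0$.

Coordinate-wise optimality gives $\sum_iH_{v,t}(r_i,x_i)\le0$, where $r$ is the current residual vector. On the other hand:

- Clipping $H$ changes its empirical mean and its expectation by at most $2c_0$ each, by (12).
- Replacing the corrupted $r_i$ by $\langle x_i,v\rangle$ changes the clipped empirical mean by at most $12M\alpha$.
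- Uniform convergence costs at most $c_0$.

Thus $0\ge3c_0-12M\alpha$, which is false when $\alpha_0$ is small.

**Initialization.** Let $s>0$ satisfy $s\ge\|y\|_\infty$. Uniform convergence over halfspaces gives $\mathbb P[|\langle x,w^*\rangle|>s]\le5\alpha_0$. Lévy's inequality for symmetric summands then gives $\mathbb P[\max_j|w_j^*x_j|>s]\le10\alpha_0$. By independence, $\sum_j\mathbb P[|w_j^*x_j|>s]\le20\alpha_0$.

Esseen's inequality bounds $N(w^*/s)$ by a universal constant $C'$. Hence
$$N(w^*/(Cs))\le C'/C^2+20\alpha_0\le1/80$$
for small $\alpha_0$ and large $C$. If $y\ne0$, take $s=\|y\|_\infty$ to start the induction. If $y=0$, letting $s\to0$ proves the theorem directly. ∎

## E Proof of Proposition 7

Choose $T>0$ with $\mathbb P[|x|>T]\le\alpha/2$. Since $\mathbb E|x|=\infty$, there is $T'$ with $\mathbb E[|x|;\,T<|x|\le T']\ge T+1$. Call an entry *heavy* if its magnitude exceeds $T$, and *light* otherwise.

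By Hoeffding's inequality, two things hold with the stated probability. Each feature has at most $\alpha n$ heavy entries. At each point, the heavy entries have total magnitude more than $pT$, and hence more than the light entries.

Multiply by $c_i$ and sum over the points. For some feature $j$,
$$\sum_{i:\,x_{ij}\text{ heavy}}c_i|x_{ij}|>\sum_{i:\,x_{ij}\text{ light}}c_i|x_{ij}|.$$
Set $b_i=x_{ij}$ on the heavy entries and $b_i=0$ elsewhere. The left side is then the loss of $w^*$. The right side is the loss after adding $1$ to $w_j^*$. ∎

With unit weights, the same inequality holds for the squares $x_{ij}^2$. So at most $\alpha n$ points carry more than half of the energy in one direction, which violates the design condition of [6].
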